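# An Arithmetic Analysis of Shift Invariance in Transformers: Cyclotomic Rigidity and the Dimension Cost of Exact RoPE

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotary position embedding (RoPE) leaves attention scores unchanged when all positions are shifted, and Zhang et al. (2026) base an out-of-distribution guarantee on this identity. The identity holds over the reals but fails once queries and keys are rounded. We determine the cost of restoring it. Queries and keys may be arbitrary functions of content and position with $p$-bit entries, and their inner product is computed exactly. For every rotary frequency and context length $T$, we find the least dimension of an exactly invariant head that approximates that frequency, up to polylogarithmic factors. For $30\log_2T\le p\le T^{o(1)}$, a typical frequency needs $T^{1/2+o(1)}$ coordinates in place of two, and a full long-context RoPE schedule needs $T^{2/3+o(1)}$. Both exponents are attained, and the lower bounds also hold at every smaller precision. The proof shows that the scores of any low-dimensional exactly invariant head obey a recurrence whose roots are roots of unity of small multiplicity. This also gives an exponential gap in dimension between exactly and approximately invariant local attention.

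## 1 Introduction

A Transformer that serializes a search meets the same subproblem at many positions of its context. Zhang et al. (2026) study this situation through $\Delta A$, the change of an attention score when its query and key are moved by the same amount. They prove that $\Delta A>0$ almost surely under absolute encodings, while $\Delta A=0$ under RoPE (Su et al., 2024). Under a sensitivity assumption, by which any nonzero change at a critical step derails the search, they conclude that the risk has Lipschitz constant $\Omega(1)$ in the first case and $O(1/T)$ in the second. The argument needs an exact zero, yet their Experiments 4 and 5 record nonzero changes under RoPE, which they attribute to rounding. We ask: *Can any finite-precision representation of queries and keys make RoPE exactly shift-invariant, and at what head dimension?*

Earlier work measures the damage done by particular number formats (Wang et al., 2024) or characterizes the languages that rounded rotations recognize (Jerad et al., 2026; Li et al., 2026). It leaves open whether a better rounding rule, a lookup table or a few correction coordinates could remove the error. Counting does not settle the matter, since a head of dimension $d$ has $2^{\Theta(dp)}$ possible keys and runs out of them only at exponential lengths.

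Our main contribution is a bound on this dimension that is tight up to polylogarithmic factors for every frequency. It comes from two results.

First, we describe all exactly invariant heads, rotary or not. Once $T$ exceeds $dp$ by a factor of order $\log^3T$, their scores are built from roots of unity, each of multiplicity $O(\sqrt{dp})$ (Theorem 1). After a short local average, the normalized score is therefore $O(dp/T)$-Lipschitz in the offset (Theorem 2). An attention window of width $w\le\sqrt{T/p}$ then costs about $w$ coordinates, although rounded RoPE provides one with $O(\log T)$ (Corollary 1).

Second, we compute the cost of a given frequency from its rational approximations (Theorem 3). Almost every fixed frequency costs about $\sqrt T$ coordinates. A wavelength near $T^{2/3}$ costs about $T^{2/3}$, and no frequency costs more. The matching construction turns a Taylor polynomial into an integer sequence by subtracting low-rank corrections modulo many small primes.

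## 2 Preliminaries and Arithmetic Formulation

Throughout, $T$ exceeds an absolute constant, and $c,c_0,c_1,C$ are positive absolute constants. We write $e(t)=e^{2\pi it}$, and $\|t\|$ is the distance from $t$ to the nearest integer.

### 2.1 Finite-Precision Heads

**Definition 1 (Exact Head).** A *$p$-bit head of dimension $d$* assigns to each content $x$ and position $a\in\{0,\dots,T-1\}$ a query $\mathbf q(x,a)\in\mathbb Z^d$ and a key $\mathbf k(x,a)\in\mathbb Z^d$, with entries of absolute value at most $2^p$. For a fixed scale $\lambda>0$, its causal scores are
$$A_{a,b}(x,y)=\lambda^{-1}\langle\mathbf q(x,a),\mathbf k(y,b)\rangle,\qquad b\le a .$$
The head is *exact* if $A_{a,b}(x,y)$ depends only on $x$, $y$ and $a-b$.

The maps $\mathbf q$ and $\mathbf k$ are unrestricted and may depend on $T$. Floating-point entries are included, because every finite value of a format is an integer multiple of its least positive value. For example, fp16 corresponds to $p=40$ and bf16 to $p=261$. A $p$-bit head is also a $p'$-bit head for $p'\ge p$, so we assume $p\ge\log_2T$ from now on.

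**Definition 2 (Cost of a Frequency).** Let the contents range over the complex unit disk. For $\alpha\in\mathbb R$, let $d_\varepsilon(\alpha,T,p)$ be the least dimension of an exact $p$-bit head such that, for all $x,y$ and $b\le a$,
$$\bigl|A_{a,b}(x,y)-\operatorname{Re}\bigl(x\bar y\,e(\alpha(a-b))\bigr)\bigr|\le\varepsilon .$$

The target is one rotary plane with angle $2\pi\alpha$ per token. Without exactness, dimension two and $O(\log(1/\varepsilon))$ bits suffice.

### 2.2 Kernels and Recurrences

**Definition 3 (Kernel).** A *$(d,p)$-kernel* is a function $g:\{0,\dots,T-1\}\to\mathbb Z$ with $|g|\le d\,4^p$ for which there are vectors $\mathbf q_a,\mathbf k_b\in\mathbb R^d$ with $\langle\mathbf q_a,\mathbf k_b\rangle=g(a-b)$ whenever $0\le b\le a<T$.

Each content pair of an exact head gives the kernel $g(a-b)=\lambda A_{a,b}(x,y)$.

Let $S$ be the shift $(Sg)(n)=g(n+1)$. A polynomial $P$ *annihilates* an infinite sequence $g$ if $P(S)g=0$. The *minimal polynomial* of a rational recurrent sequence is its annihilator of least degree, scaled to have coprime integer coefficients and a positive leading coefficient. We write $\|F\|_2$ for the Euclidean norm of the coefficients of $F$. The $N$-th cyclotomic polynomial is $\Phi_N$, of degree $\varphi(N)$. The classical estimate for Euler's function gives
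$$\kappa:=\max\{N/\varphi(N):\varphi(N)\le T\}=O(\log\log T).$$

## 3 Theoretical Limits of Exact Encodings

### 3.1 Cyclotomic Rigidity

Low dimension forces a kernel to satisfy a short recurrence. Integrality then restricts the recurrence.

**Lemma 1 (Short Multiple).** *Let $g$ be a $(d,p)$-kernel with $\eta:=14dp/T\le1$. On $[0,T-d)$, $g$ agrees with a rational recurrent sequence $\tilde g$ whose minimal polynomial $P$ has degree at most $d$ and satisfies $P(0)\ne0$. Moreover, there is a real monic polynomial $Q$ with $\deg PQ<T$ and $\|PQ\|_2^2\le1+\eta$.*

*Proof Sketch.* The shifts of $g$ are short independent vectors in the lattice of integer solutions of the recurrence, so that lattice has small covolume. The orthogonal lattice consists of multiples of $P$ and has the same covolume. One of its Gram–Schmidt vectors must be short. See Appendix A.1.

**Theorem 1 (Cyclotomic Rigidity).** *Let $g$ be a $(d,p)$-kernel with $dp\log^3T\le c_0T$. Then the polynomial of Lemma 1 has the form $P=\prod_N\Phi_N^{m_N}$, where*
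$$\sum_N\varphi(N)\,m_N\le d\qquad\text{and}\qquad\varphi(N)\,m_N^2\le56\,dp\quad\text{for every }N .$$

*Proof Sketch.* A noncyclotomic factor would make the Mahler measure of $PQ$ exceed its norm. A cyclotomic factor of high multiplicity would make the coefficients of $PQ$ orthogonal to a test sequence with too much weight at the leading coefficient. See Appendix A.2.

### 3.2 Forced Smoothness and the Locality Gap

Inserting $k$ inert tokens between a key and a query moves their offset from $n$ to $n+k$. After averaging, an exact head can respond only slowly to this change.

**Theorem 2 (Forced Smoothness).** *Under the hypothesis of Theorem 1, there is a probability vector $(\pi_t)_{0\le t\le\kappa d}$ such that $\bar g(n)=\sum_t\pi_tg(n+t)$ satisfies*
$$|\bar g(n+k)-\bar g(n)|\le448\,\frac{dp}{T}\,k\,\max|g|\qquad(0\le n\le n+k\le T/2).$$

*Proof Sketch.* Averaging removes every root other than $1$ and leaves a polynomial of degree $O(\sqrt{dp})$. Markov's inequality bounds its derivative. See Appendix B.1.

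This is an analogue, for scores, of the $O(1/T)$ smoothness that Zhang et al. assume for the risk. It also limits what an exact head can express. Say that a head has a *window of width $w$* if, for some content pair, all causal scores lie in $[-1,1]$ and every score at an offset below $w$ exceeds every score at an offset of at least $2w$ by at least $1/4$.

**Corollary 1 (The Locality Gap).** *Let $p\le\sqrt T$, and let $w\le\sqrt{T/p}$ be a positive integer.*

1. *Every exact $p$-bit head with a window of width $w$ has dimension $\Omega(w/\log\log T)$.*
2. *Some exact head with entries in $\{0,1\}$ and dimension $O(w\log^3T)$ has such a window.*
3. *Some rounded rotary head with $7$-bit entries and dimension $O(\log T)$ has such a window.*

The first bound holds for all exact heads, so retraining with other frequencies does not avoid it. The proof is in Appendix B.2.

## 4 The Main Bound

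Define
$$D_0(\alpha,T,p)=\min_{N\ge1}\Bigl(N+T\|N\alpha\|+\frac{T^2\|N\alpha\|^2}{Np}\Bigr),\qquad D=\min\{D_0,\;T/p\}.$$

**Theorem 3 (The Cost of Exact Invariance).** *For every $\alpha\in\mathbb R$, $30\log_2T\le p\le T$ and $1/T\le\varepsilon\le1/2$,*
$$d_\varepsilon(\alpha,T,p)\ge c\,\min\Bigl\{\frac{D_0}{\log\log T},\;\frac{T}{p\log^3T}\Bigr\},\tag{LB}$$
$$d_\varepsilon(\alpha,T,p)\le C\,D\log^6T.\tag{UB}$$

*Proof Sketch.* If the roots of Theorem 1 do not crowd around $e(\alpha)$, a short filter with nonnegative coefficients shows that the scores cannot follow the phase $e(\alpha n)$. Dirichlet's theorem and the multiplicity bound turn this into (LB). Two constructions, one for each term of $D$, give (UB). See Appendices C.1 and C.2.

**Origin of the terms.** Suppose that $\alpha$ lies at distance $\rho/T$ from a fraction with denominator $N$. The expression in $D_0$ is then $N(1+\rho+\rho^2/p)$. The first summand pays for the residue of the position modulo $N$. The second pays for a polynomial of degree about $\rho$ that follows the remaining drift. The third pays for making that polynomial integer-valued.

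Let $\mu(\alpha)$ be the irrationality exponent, that is, the infimum of all $\mu$ with $\inf_NN^{\mu-1}\|N\alpha\|>0$. Both corollaries keep the hypotheses of Theorem 3 and are proved in Appendix C.3.

**Corollary 2 (The Square-Root Law).** *Fix an irrational $\alpha$ and let $p=T^{o(1)}$. Then $d_\varepsilon\ge T^{1/\mu(\alpha)-o(1)}$. If $\mu(\alpha)=2$, as holds for almost every $\alpha$, then $d_\varepsilon=T^{1/2+o(1)}$.*

The fastest plane of standard RoPE turns by one radian per token, so its exponent is $\mu(1/2\pi)=\mu(\pi)$. The bound $\mu(\pi)<7.11$ of Zeilberger and Zudilin (2020) gives $d_\varepsilon=\Omega(T^{1/7.11})$ for this plane. The equality $\mu(\pi)=2$ in a recent preprint (OpenAI, 2026) gives $T^{1/2+o(1)}$. Nothing else in this paper uses either result.

**Corollary 3 (The Two-Thirds Law).** *For $p\le\sqrt T$,*
$$\max_\alpha D(\alpha,T,p)=\Theta\bigl((T^2/p)^{1/3}\bigr).$$
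*Consider also a RoPE head with angles $B^{-t/h}$ for $0\le t<h$, and contents in the unit ball of $\mathbb C^h$. Suppose that $B\ge T$, $\log B\le h\le T^{o(1)}$ and $p=T^{o(1)}$. The least dimension of an exact $p$-bit head whose scores are within $1/2$ of those of this head is $T^{2/3+o(1)}$.*

## 5 Variants of the Model

**Biases and softmax offsets do not help.** Allow a content-independent bias $\beta_{a,b}$ in the score. Also require invariance only up to an additive constant for each query, which the softmax ignores. Then
$$g(n)=\langle\mathbf q(x,T-1)-\mathbf q(-x,T-1),\;\mathbf k(y,T-1-n)\rangle$$
is a $(d+1,p+1)$-kernel, because the bias cancels and one extra coordinate absorbs the constants. The quotient $g/(2\lambda)$ is within $\varepsilon$ of the rotary target. Appendix C.1 uses only these facts, so (LB) holds with a different constant.

**ALiBi is cheap.** Put $L=\lceil\sqrt T\rceil$ and write $a=La_1+a_0$ and $b=Lb_1+b_0$ in base $L$. Then
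$$a-b=\langle(a_1,L,a_0,1),(L,-b_1,1,-b_0)\rangle .$$
The linear bias of Press et al. (2022) is thus exact with four coordinates and $\frac12\log_2T+1$ bits. Zhang et al. place ALiBi and RoPE in one equivalence class. At finite precision, their costs of exactness differ by a power of $T$.

**Rounding the score escapes the bound.** With $K$ contents there are at most $TK^2$ ideal scores. Some grid of mesh $\varepsilon$ has all its rounding boundaries at distance at least $\varepsilon/(2TK^2)$ from them. An ordinary rotary plane with $O(\log(TK/\varepsilon))$ bits, followed by rounding to that grid, is exactly invariant. The requirement that the score be an inner product therefore cannot be dropped.

## 6 Related Work

**Positional encodings at finite precision.** Wang et al. (2024) observed that bf16 breaks the relative property of RoPE, and Zhang et al. (2026) measure the effect of shifts on 33 public models. The preprint arXiv:2612.27635 gives a criterion for a fixed key quantizer to leave an attention row unchanged. Jerad et al. (2026) and Li et al. (2026) determine the regular languages recognized with rounded rotations, where periodic and aperiodic frequencies also behave differently. Permutation encodings (Chen, 2021) are periodic and involve no rounding. Our bounds range over all representations of queries and keys. We know of no earlier polynomial lower bound on the dimension that exact invariance requires at finite precision.

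**Integer recurrences.** A bounded infinite integer recurrence is eventually periodic, by the pigeonhole principle. Theorem 1 is a finite version that already applies at length about $dp$. The closest work is Dubbini and Monge (2009). They study the lattice of integer recurrences of fixed length and relate it to Toeplitz determinants and Mahler measure, for a fixed polynomial. Lemma 1 uses the same lattice, with an estimate that is uniform in the polynomial.

**Polynomials with prescribed vanishing.** Square-root bounds on the multiplicity of roots of unity in polynomials of small height appear in Bombieri and Vaaler (1987) and Borwein et al. (1999). We take the use of a Chebyshev-type test polynomial from the latter and apply it to a polynomial of norm close to one. The third part of Corollary 1 is an instance of random Fourier features (Rahimi and Recht, 2007).

## 7 Conclusion and Limitations

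The identity $\Delta A=0$ for RoPE can be carried to finite-precision inner products, but only at polynomial head dimension when $p=T^{o(1)}$. The optimal exponent is $1/2$ for a typical frequency and $2/3$ for a full schedule.

**Limitations and future work.** The results concern scores and give no lower bound on the risk of a trained model. They are asymptotic, with constants and logarithms that we have not optimized. They assume exact accumulation, as in integer attention without overflow. The case of an accumulator that discards only a few low-order bits remains open.

## Appendix A. Proofs of Rigidity Results

We use three known facts. The Mahler measure of $F=f\prod_j(X-z_j)$ is $M(F)=|f|\prod_j\max(1,|z_j|)$.

- **Orthogonal lattices** (Schmidt, 1967). For a rational subspace $E\subset\mathbb R^V$, the lattices $E\cap\mathbb Z^V$ and $E^\perp\cap\mathbb Z^V$ have equal covolume.
- **Landau's inequality.** $M(F)\le\|F\|_2$.
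- **Dobrowolski's theorem** (1979), in a weakened form. Let $F\in\mathbb Z[X]$ be irreducible, with $1\le\deg F\le T$ and $F(0)\ne0$. If $F$ is not $\pm\Phi_N$ for any $N$, then $\log M(F)\ge c_1/\log^3T$.

### A.1 Proof of Lemma 1

Put $U=T-d$. Since $\eta\le1$, we have $d\le T/14$.

**The recurrence.** The $d+1$ vectors $\mathbf q_{U-1},\dots,\mathbf q_{T-1}$ satisfy a nontrivial relation $\sum_{t=0}^dz_t\mathbf q_{U-1+t}=0$. Pairing it with $\mathbf k_{U-1-n}$ gives
$$\sum_{t=0}^dz_t\,g(n+t)=0\qquad(0\le n<U).$$
This linear system has integer coefficients, so it also has a nonzero rational solution, which we again call $z$. Write $\sum_tz_tX^t=X^sR(X)$ with $R(0)\ne0$. Then $h=R(S)g$ vanishes on $[s,U+s)$.

Suppose that $h(n_0)\ne0$ for some $n_0<s$, and take the largest such $n_0$. The matrix
$$\Bigl(\Bigl\langle\sum_tR_t\,\mathbf q_{n_0+a+t},\;\mathbf k_b\Bigr\rangle\Bigr)_{0\le a,b\le d}$$
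has rank at most $d$. Its entry for $a\ge b$ is $h(n_0+a-b)$, so it is triangular with diagonal $h(n_0)\neq0$. It therefore has rank $d+1$, a contradiction.

Hence $R(S)g=0$ on $[0,U)$, and $g$ agrees there with an infinite rational sequence $\tilde g$ annihilated by $R$. The minimal polynomial $P$ of $\tilde g$ divides $R$, so $r:=\deg P\le d$ and $P(0)\ne0$. If $r=0$, then $P=1$ and we take $Q=1$. Assume $r\ge1$.

**The two lattices.** Put $V=T-2d$ and identify polynomials of degree below $V$ with their coefficient vectors. Let $\Lambda'$ be the lattice with basis $P,XP,\dots,X^{V-r-1}P$. By Gauss's lemma, it contains every integer point of its span. Let $\Lambda$ be the rank-$r$ lattice of integer vectors orthogonal to $\Lambda'$. The two lattices have equal covolume.

The $r$ vectors $(g(n+t))_{0\le n<V}$ with $0\le t<r$ lie in $\Lambda$. They are independent. Indeed, a dependence would give a nonzero rational polynomial $R'$ of degree below $r$ with $R'(S)\tilde g=0$ on $[0,V)$. That sequence is annihilated by $P$ and $V\ge r$, so it would vanish identically, contrary to minimality.

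Each of these vectors has squared norm at most $Td^216^p\le T^316^p\le2^{7p}$. Hadamard's inequality gives
$$\operatorname{covol}(\Lambda')^2=\operatorname{covol}(\Lambda)^2\le2^{7dp}.$$

**The short multiple.** Gram–Schmidt orthogonalization of the basis of $\Lambda'$ produces vectors $PQ_t$, where $Q_t$ is real and monic of degree $t$. The product of their squared norms is $\operatorname{covol}(\Lambda')^2$, and there are $V-r\ge T/2$ of them. One of them thus has squared norm at most $2^{14dp/T}=2^\eta\le1+\eta$. ∎

### A.2 Proof of Theorem 1

We take $c_0$ small enough that $\eta\kappa\le1/2$ and $\eta/2<c_1/\log^3T$. Let $F=PQ$ be the polynomial of Lemma 1.

**All factors are cyclotomic.** Since $Q$ is monic,
$$\log M(P)\le\log M(F)\le\log\|F\|_2\le\eta/2 .$$
Every irreducible factor of $P$ has Mahler measure at least $1$ and nonzero constant term. By Dobrowolski's theorem, each is cyclotomic. Thus $P=\prod_N\Phi_N^{m_N}$, and its degree gives the first inequality.

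**Multiplicities.** The polynomial $F$ is now monic. Write $F=\sum_tf_tX^{\deg F-t}$, so that $f_0=1$ and $\sum_{t\ge1}f_t^2\le\eta$. Fix $N$ with $m=m_N\ge1$. The reversed polynomial $\sum_tf_tX^t$ vanishes to order at least $m$ at every primitive $N$-th root of unity $\zeta$. Let $\sigma(t)=\sum_\zeta\zeta^t$ be the Ramanujan sum over these roots, which is real. For every real polynomial $v$ of degree below $m$,
$$\sum_tf_t\,v(t)\,\sigma(t)=0 .$$
Since $\sigma(0)=\varphi(N)$, the Cauchy–Schwarz inequality gives, when $v(0)=1$,
$$\varphi(N)^2\le\eta\sum_{t=1}^{T}v(t)^2\sigma(t)^2 .\tag{1}$$

Define $v$ by
$$v(T\sin^2\psi)=\frac{\sin^2(m\psi)}{m^2\sin^2\psi}.$$
This is a polynomial of degree $m-1$ with $v(0)=1$. On $[0,T]$ it satisfies $v(t)^2\le\omega(t):=\min\{1,T/(m^2t)\}^2$. The function $\omega$ is nonincreasing, and $\int_0^\infty\omega=2T/m^2$.

By orthogonality of characters, $\sigma^2$ sums to $N\varphi(N)$ over any $N$ consecutive integers. The sum in (1) is therefore at most
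$$N\varphi(N)\sum_{j\ge0}\omega(jN)\le\varphi(N)\Bigl(N+\frac{2T}{m^2}\Bigr).$$
Hence $\varphi(N)\le\eta N+2\eta T/m^2$. Because $\eta N\le\eta\kappa\varphi(N)\le\varphi(N)/2$, we obtain $\varphi(N)m^2\le4\eta T=56dp$. ∎

## Appendix B. Proofs of Smoothness and Locality Results

### B.1 Proof of Theorem 2

Let $\pi$ be the coefficient vector of
$$W(X)=\prod_{N>1}\Bigl(\frac{1+X+\dots+X^{N-1}}{N}\Bigr)^{m_N}.$$
It is a probability vector, and $\deg W\le\sum_NNm_N\le\kappa d$. Since $P$ divides $(X-1)^{m_1}W$, the sequence $W(S)\tilde g$ is a polynomial $f$ of degree below $m_1$, or zero if $m_1=0$.

Put $L=\lceil T/2\rceil$. As $L+\kappa d<T-d$, we have $f=\bar g$ at the integers of $[0,L]$. Markov's inequality for polynomials on this interval, together with $m_1^2\le56dp$, gives
$$\sup|f'|\le\frac{2m_1^2}{L}\sup|f|\le224\,\frac{dp}{T}\sup|f|.$$
The last expression is at most $\sup|f|$. Every point of $[0,L]$ is within $1/2$ of an integer, so $\sup|f|\le\max|g|+\frac12\sup|f|$. Thus $\sup|f|\le2\max|g|$, and the claim follows. ∎

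### B.2 Proof of Corollary 1

**Part 1.** If $dp\log^3T>c_0T$, then $d\ge c_0w$, because $\sqrt{T/p}\ge T^{1/4}\ge\log^3T$. If $\kappa d\ge w$, we are also done. Otherwise Theorem 2 applies with $\max|g|\le\lambda$. The value $\bar g(0)$ averages offsets below $w$, and $\bar g(2w)$ averages offsets of at least $2w$. Hence $1/4\le896\,wdp/T$, which gives $d\ge T/(3584wp)\ge w/3584$.

**Part 2.** Draw $J=\lceil C\log T\rceil$ primes $\ell$ independently and uniformly from the first $4w\lceil\log_2T\rceil$ primes. Let the score at offset $n$ be the fraction of them with $(n\bmod\ell)<w$. It equals $1$ for $n<w$.

For $w\le n<T$, the event $(n\bmod\ell)<w$ requires $\ell$ to divide one of $n,n-1,\dots,n-w+1$. Each of these has at most $\log_2T$ prime factors, so the event has probability at most $1/4$. By Hoeffding's inequality and a union bound, some draw makes all these scores at most $1/2$.

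The indicator of $((a-b)\bmod\ell)<w$ is the inner product of a $0/1$ vector depending on $a$ with the one-hot encoding of $b\bmod\ell$. Each prime is $O(w\log^2T)$, which gives the stated dimension.

**Part 3.** If $\alpha$ is drawn from the Fejér density of order $2w$, then $\mathbb E\cos(2\pi\alpha n)=\max\{0,1-n/(2w)\}$ for $n\ge0$. By Hoeffding's inequality, some $O(\log T)$ frequencies have an average cosine within $1/20$ of this value for all $n<T$.

Use one rotary plane per frequency with unit contents, and round each coordinate toward zero to a multiple of $2^{-7}$. The averaged score stays in $[-1,1]$ and moves by less than $1/20$. The gap is at least $1/2-4/20>1/4$. ∎

## Appendix C. Proof of the Main Theorem and Corollaries

### C.1 The Lower Bound

**Lemma 2 (Positive Filter).** *For $\beta\notin\mathbb Z$, some nonzero polynomial with nonnegative coefficients and degree at most $1/\|\beta\|$ vanishes at $e(\beta)$.*

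*Proof.* Let $s=\lceil1/(2\|\beta\|)\rceil\le1/\|\beta\|$. The points $1,e(\beta),\dots,e(s\beta)$ cut the unit circle into arcs of length at most $\pi$. Their convex hull therefore contains $0$. ∎

Take an exact head as in Definition 2 with $\varepsilon\le1/2$. We may assume $dp\log^3T\le c_0T$, since (LB) holds otherwise. Let $g_1$ and $g_2$ be the kernels of the content pairs $(1,1)$ and $(-i,1)$, and put $\gamma=g_1+ig_2$. Then $|\gamma(n)/\lambda-e(\alpha n)|\le\sqrt2/2<1$, so
$$\operatorname{Re}\bigl(\gamma(n)e(-\alpha n)\bigr)>0\qquad(0\le n<T).\tag{2}$$

Apply Theorem 1 to both kernels, and let $P=\prod_N\Phi_N^{m_N}$ be the least common multiple of the two polynomials. Then
$$\varphi(N)m_N\le d,\qquad\varphi(N)m_N^2\le56dp,\qquad\sum_NNm_N\le2\kappa d .\tag{3}$$
In particular, $N\le\kappa d$ whenever $m_N\ge1$.

**The roots crowd around $e(\alpha)$.** We claim that, with $1/0=\infty$,
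$$\sum_{N:\,m_N\ge1}m_N\sum_{\substack{u\bmod N\\\gcd(u,N)=1}}\frac1{\|\alpha-u/N\|}\ge\frac T2 .\tag{4}$$
Suppose not. On $[0,T-d)$, the sequence $\gamma(n)e(-\alpha n)$ agrees with one annihilated by $P(e(\alpha)X)$. The roots of this polynomial are the numbers $e(u/N-\alpha)$. Multiply the filters of Lemma 2 over all these roots, with multiplicity.

The product $W$ is a nonzero multiple of $P(e(\alpha)X)$, has nonnegative coefficients, and has degree below $T/2$. Hence $\sum_nW_n\gamma(n)e(-\alpha n)=0$, which contradicts (2).

**One fraction decides the cost.** By Dirichlet's theorem, there is a reduced fraction $u_0/N_0$ with
$$N_0\le2\kappa d,\qquad|\alpha-u_0/N_0|\le\frac1{2\kappa dN_0}.$$
Put $\rho=T|\alpha-u_0/N_0|$. Taking $N=N_0$ in the definition of $D_0$ gives
$$D_0\le N_0(1+\rho+\rho^2/p).\tag{5}$$

Every other fraction $u/N$ in (4) is at distance at least $1/(NN_0)$ from $u_0/N_0$ modulo $1$. Since $N\le\kappa d$, it is at distance at least $1/(2NN_0)$ from $\alpha$.

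For fixed $N$, the nearest such fraction on each side of $\alpha$ contributes at most $2NN_0$ to the inner sum. The $j$-th one after it contributes at most $N/j$. By (3), the fractions other than $u_0/N_0$ contribute in total at most
$$\sum_Nm_N\bigl(4NN_0+2N(1+\log N)\bigr)\le8\kappa dN_0+4\kappa d(1+\log T)\le8\kappa dN_0+T/8 .$$

There are two cases.

- Suppose that $u_0/N_0$ contributes less than $T/4$ to (4), or does not occur in it. Then $8\kappa dN_0\ge T/8$, so $\rho\le T/(2\kappa dN_0)\le32$. By (5), $D_0=O(N_0)=O(\kappa d)$.
- Otherwise $m=m_{N_0}\ge1$ and $\rho\le4m$. By (3) and (5), $D_0\le\kappa\varphi(N_0)(1+4m+16m^2/p)=O(\kappa d)$.

In both cases $d=\Omega(D_0/\log\log T)$, which proves (LB). ∎

### C.2 The Upper Bound

We first convert low rank into a factorization with small integer entries. The proof combines two standard devices, a basis of maximal volume and a maximal family with distinct subset sums.

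**Lemma 3 (Integer Factorization).** *An integer $T\times T$ matrix of rank $R\ge1$, with entries at most $G$ in absolute value, is a product of two integer matrices with inner dimension at most $R\log_2(6R)$ and entries at most $2T^3G$ in absolute value.*

*Proof.* Let $\Lambda$ be the lattice generated by the columns, and let $\mathcal V$ be its Voronoi cell in their span. This cell is convex and symmetric, and its translates by $\Lambda$ tile the span. It contains the ball of radius $1/2$, because $\Lambda\subset\mathbb Z^T$. It lies in the ball of radius $RG\sqrt T/2$, as one sees by rounding coordinates in a basis of columns.

Let $Z=\Lambda\cap3\mathcal V$. The tiling gives $2\mathcal V\subset Z+\mathcal V$, and comparing support functions gives $\mathcal V\subset\operatorname{conv}Z$. Choose $\mathbf b_1,\dots,\mathbf b_R\in Z$ spanning a parallelepiped $\Pi$ of maximal volume. By Cramer's rule, all points of $Z$, and hence of $\mathcal V$, have coordinates in $[-1,1]$ in this basis. The coordinates of each column are thus at most $2G\sqrt T$ in absolute value.

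Since $\Pi\subset3R\mathcal V$, the sublattice $\Lambda_0$ generated by the $\mathbf b_t$ has index at most $(3R)^R$. Take a maximal family in $\Lambda/\Lambda_0$ with distinct subset sums. It has at most $R\log_2(3R)$ members. By maximality, every element of the quotient is a combination of them with coefficients in $\{-1,0,1\}$. Represent the members by lattice points of $\Pi$.

Each column is now a $\{-1,0,1\}$-combination of these representatives plus an integer combination of the $\mathbf b_t$. The latter coefficients are at most $2G\sqrt T+R\log_2(3R)$ in absolute value. All the vectors used are integer points of $3R\mathcal V$, so their norms are at most $\frac32R^2G\sqrt T$. Both quantities are at most $2T^3G$. ∎

Call a function $\gamma$ from the integers $|n|<T$ to $\mathbb Z[i]$ a *rank-$R$ approximant* if it has two properties:

1. For some real $0<\lambda_0\le2^{p/2}$, we have $|\gamma(n)/\lambda_0-e(\alpha n)|\le1/(2T)$ for all $|n|<T$.
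2. The real and imaginary parts of the matrix $(\gamma(a-b))_{0\le a,b<T}$ have rank at most $R$.

**Lemma 4 (From Approximants to Heads).** *A rank-$R$ approximant gives $d_{1/T}(\alpha,T,p)=O(R\log T)$.*

*Proof.* Apply Lemma 3 to the real and imaginary parts, with $G=2\lambda_0$. This gives
$$\gamma(a-b)=\sum_{t=1}^{d'}u_t(a)\,v_t(b),\qquad d'=O(R\log T),$$
where $u_t(a)\in\mathbb Z[i]$ and $v_t(b)\in\mathbb Z$ have modulus at most $4T^3\lambda_0$.

Let $\hat x$ be a Gaussian integer nearest to $8Tx$. Identify $\mathbb Z[i]^{d'}$ with $\mathbb Z^{2d'}$ and set
$$\mathbf q(x,a)=\hat x\,u(a),\qquad\mathbf k(y,b)=\hat y\,v(b),\qquad\lambda=64T^2\lambda_0 .$$
The real inner product is $\operatorname{Re}\bigl(\hat x\,\overline{\hat y}\,\gamma(a-b)\bigr)$, so the head is exact. Its error is at most $(1+\frac1{8T})^2(1+\frac1{2T})-1\le1/T$. Its entries are at most $36T^42^{p/2}\le2^p$. ∎

Put $\tau=\lceil\log_2T\rceil$, so that $p\ge28\tau$. By Lemma 4, the next two constructions prove (UB).

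**Lemma 5 (Cyclotomic Construction).** *Let $N\ge1$ and $\rho=T\|N\alpha\|/N$. There is an approximant with $\lambda_0=2^{p/2}$ and rank $O\bigl(\tau^5N(1+\rho+\rho^2/p)\bigr)$.*

*Proof.* Write $\alpha=u/N+\beta$ with $u\in\mathbb Z$ and $T|\beta|=\rho\le T/2$. Put
$$m=\lceil35\rho+\log_2(4T)\rceil,\qquad s=\min\{m,\lfloor p/(10\tau)\rfloor\},\qquad J=\lceil m\tau/s\rceil .$$
Let $\ell$ range over the first $J$ primes and put $K=\prod_\ell\ell^s$. Then $K\ge2^{sJ}\ge T^m$. Both $J$ and these primes are at most $T^2$.

*Polynomial approximation.* Let $f$ be the Taylor polynomial of $n\mapsto e(\beta n)$ at $0$ of degree below $m$. For $|n|<T$ its error is at most
$$(2\pi\rho)^m/m!\le2^{-m}\le1/(4T).$$
For each residue $r$ modulo $N$, round the coefficients of $\lambda_0e(ur/N)f$ to $K^{-1}\mathbb Z[i]$. Call the result $H_r/K$, where $H_r\in\mathbb Z[i][X]$. Rounding changes the value at any $|n|<T$ by at most $\sum_{t<m}T^t/K\le1$.

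*Removing the denominators.* Choose integers $z_\ell$ with $1/K=\sum_\ell z_\ell/\ell^s$. For $0\le j<\ell$, expand $z_\ell H_r(X)=\sum_tw_t(X-j)^t$ with $w_t\in\mathbb Z[i]$. Define
$$E_{r,\ell,j}(X)=\sum_{t<s}\Bigl\{\frac{w_t}{\ell^s}\Bigr\}(X-j)^t,$$
where braces take the fractional parts of the real and imaginary parts. If $n\equiv j\pmod\ell$, then $\ell^s$ divides $(n-j)^t$ for all $t\ge s$. Hence $z_\ell H_r(n)/\ell^s-E_{r,\ell,j}(n)\in\mathbb Z[i]$. Summing over $\ell$ shows that
$$\gamma(n):=\frac{H_r(n)}K-\sum_\ell E_{r,\ell,\,n\bmod\ell}(n),\qquad r=n\bmod N,$$
is a Gaussian integer for every integer $n$.

*Accuracy.* For $|n|<T$ we have $|n-j|\le T^3/2$, so each correction has modulus at most $2T^{3s-3}$. The corrections and the rounding together contribute at most $2T^{3s-1}+1\le T^{3s}$. Moreover,
$$4T^{3s+1}\le4\cdot2^{4s\tau}\le4\cdot2^{0.4p}\le\lambda_0 .$$
They therefore add at most $1/(4T)$ to the relative error, for a total of $1/(2T)$.

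*Rank.* The functions on $\mathbb Z$ that are polynomials of degree below $m$ on each class modulo $N$ form a shift-invariant space of dimension $Nm$. The correction for $\ell$ lies in the analogous space with degree below $s$ and modulus $N\ell$. These spaces are closed under taking real and imaginary parts. The ranks are thus at most
$$Nm+Ns\sum_\ell\ell=O(Nm+NsJ^2\tau)=O(N\tau^3m^2/s),$$
where we used $\ell=O(J\tau)$, $J\le2m\tau/s$ and $s\le m$. Finally,
$$m^2/s\le m+20m^2\tau/p=O(\rho+\tau^2+\tau\rho^2/p).\qquad∎$$

**Lemma 6 (Aperiodic Construction).** *There is an approximant of rank $O(\tau T/p)$.*

*Proof.* Put $s=\lceil20\tau T/p\rceil$ and $J=\lceil T/s\rceil$. Let $z$ be a Gaussian integer nearest to $16T^2e(\alpha s/2)$. Then $\xi=z/\bar z$ has modulus one and $|\xi-e(\alpha s)|\le1/(8T^2)$. For $0\le r<s$, let $w_r$ be a Gaussian integer nearest to $8Te(\alpha r)$.

Write $n=sj+r$, so that $|j|\le J\le T$ when $|n|<T$. Set
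$$\gamma(n)=w_r\,z^{J+j}\,\bar z^{\,J-j}=w_r|z|^{2J}\xi^j,\qquad\lambda_0=8T|z|^{2J}.$$
This is a Gaussian integer, and its relative error is at most $1/(8T)+J/(8T^2)\le1/(2T)$. Since $J\le1+p/(20\tau)$,
$$\log_2\lambda_0\le\tau+3+5\tau J\le6\tau+3+p/4\le p/2 .$$
The identity $\gamma(n+s)=\xi\gamma(n)$ shows that the complex matrix has rank at most $s$. Its real and imaginary parts have rank at most $2s=O(\tau T/p)$. ∎

### C.3 Proofs of Corollaries 2 and 3

**Corollary 2.** For each $\mu>\mu(\alpha)$ there is a constant $c'>0$, depending on $\alpha$ and $\mu$, such that for all $N$,
$$N+T\|N\alpha\|\ge N+c'TN^{1-\mu}=\Omega(T^{1/\mu}).$$
Since $T/p=T^{1-o(1)}$, the first claim follows from (LB).

Now let $\mu(\alpha)=2$. Dirichlet's theorem gives $N\le\sqrt T$ with $\|N\alpha\|\le T^{-1/2}$, and the exponent forces $N\ge T^{1/2-o(1)}$. All three summands of $D_0$ are then at most $T^{1/2+o(1)}$, and (UB) applies. That almost every $\alpha$ has exponent $2$ follows from the Borel–Cantelli lemma and Dirichlet's theorem. ∎

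**Corollary 3.** Put $Y=(T^2/p)^{1/3}$. The condition $p\le\sqrt T$ gives $T/Y\le Y\le T/p$. For any $\alpha$, Dirichlet's theorem supplies $N\le Y$ with $\|N\alpha\|\le1/Y$. Therefore
$$D_0\le Y+\frac TY+\frac{T^2}{Y^2p}\le3Y .$$

Conversely, let $\alpha=1/w$ with $Y\le w\le3Y$. If $N>w/2$, the first summand of $D_0$ is at least $Y/2$. If $N\le w/2$, then $\|N\alpha\|=N/w$, and the third summand is at least $T^2/(w^2p)\ge Y/9$. Hence $D\ge Y/9$, which proves the first statement.

The wavelengths $2\pi B^{t/h}$ of the schedule start at $2\pi$, grow by a factor below $3$, and end above $T$. One of them lies in $[Y,3Y]$. Restricting the contents to that plane and applying (LB) gives dimension at least $T^{2/3-o(1)}$.

For the upper bound, apply Lemmas 5 and 4 to each plane, using $D_0\le3Y$. The resulting heads share the scale $64T^22^{p/2}$, so their queries and keys can be concatenated. The combined head is exact, has error at most $h/T\le1/2$, and has dimension $O(hY\log^6T)=T^{2/3+o(1)}$. ∎
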